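# A Dichotomy of Fault Models for Stochastic Parity Games on Lossy Channel Systems with Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost-sure generalized Büchi games on lossy channel systems with regular guards are decidable under every well-behaved fault model. We determine when this extends to other ω-regular objectives. Call a fault model *nonvanishing* if the probability of each outcome is bounded away from zero over all channel contents from which that outcome is possible. Fix a well-behaved model over at least two messages (three if messages can be duplicated). We show that almost-sure games with a given ω-regular objective are decidable if and only if the objective is recognized by a deterministic Büchi automaton or the model is nonvanishing. Strategies may use unbounded memory. Under nonvanishing models, parity games also have memoryless ε-optimal strategies, and their values can be approximated whenever the model itself is effectively approximable by regular step functions.

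## 1 Introduction

In a stochastic game on a lossy channel system, Alice and Bob choose transition rules and a random environment perturbs the channel contents after each step. The law of these perturbations is the *fault model*. Most of the literature uses the local-fault model, in which messages are lost independently at a fixed rate.

Bertrand and Schnoebelen [7] showed that this choice is irrelevant for almost-sure generalized Büchi objectives. Their algorithm needs only a *well-behaved* model, one that makes every perturbation possible and yields a finite attractor. They also explain that parity objectives are out of reach, because Büchi objectives with positive probability are undecidable [5].

These two results have different scopes. The algorithm covers all well-behaved models, while the undecidability proof concerns local faults. We ask which well-behaved models allow one to go beyond Büchi objectives, and we give an exact answer.

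**Our contributions.** The answer depends on one condition. Write $D(w)(u)$ for the probability that contents $w$ become $u$, and $w\leadsto u$ when this is possible. The model $D$ is *nonvanishing* if

$$\inf\{D(w)(u)\mid w\leadsto u\}>0\qquad\text{for every }u .$$

Our first contribution is that under a nonvanishing model, almost-sure parity games are decidable with no restriction on memory, and both players have memoryless ε-optimal strategies. If the model is also effectively approximable by regular step functions, the values can be computed to any precision (Theorem 4.4). For these models, this settles the approximation side of the quantitative direction suggested in [7].

Our second contribution is a matching lower bound for *every* other well-behaved model, computable or not (Theorem 4.6). It uses regular guards, as allowed in [7], and two messages (three with duplications). In this setting the decidability theorem of [7] extends to a further ω-regular objective exactly when the model is nonvanishing (Theorem 4.7).

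Both sides of the dichotomy are large. With two or more messages, every model that ignores the identity of the messages is vanishing, however bursty or correlated its faults. Yet every model, local faults included, becomes nonvanishing after an arbitrarily small perturbation.

**Related work on lossy channel systems.** The following results all concern local faults. Almost-sure Büchi games were solved in [2]. Abdulla, Clemente, Mayr and Sandberg [3] solved almost-sure parity games when *both* players are restricted to finite memory. Bertrand et al. [6] consider one player. They approximate infimum reachability probabilities, approximate supremum probabilities under an additional condition, and show that the value-1 problem is undecidable. We know of no earlier fault model under which parity games were shown decidable for unrestricted strategies, or under which their values were shown approximable.

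We borrow several ideas. The recursion in Section 3.1 is that of Zielonka [12], as adapted in [3]; our addition is a condition that makes it sound against unbounded memory. This condition is related to global coarseness of Markov chains [1]. Reducing values to almost-sure winning within value classes comes from finite games [8], and strict convexity is a standard way to bound the fluctuations of a martingale. Our lower bound follows the plan of [5, Theorem 5.7], which reduces boundedness to the repetition of a risky test. We make that plan work for an arbitrary vanishing outcome over a fixed alphabet.

**Outline of the paper.** Section 2 defines anchored arenas, a strengthening of arenas with a finite attractor. Section 3 solves parity games on them. Section 4 turns to channel systems and proves the dichotomy.

## 2 Stochastic games on anchored arenas

An *arena* $\mathcal G$ has a countable set $\mathit{Conf}=\mathit{Conf}_A\sqcup\mathit{Conf}_B$ of configurations. Each configuration $c$ has a nonempty countable set of moves, and each move $(c,m)$ has a distribution $\mathbf P(c,m)$ on $\mathit{Conf}$, with support $\mathit{Post}(c,m)$. The move *hits* $U$ if $\mathbf P(c,m)(U)>0$. For a bounded function $f$ on configurations, $f(c,m)$ denotes the expectation of $f$ under $\mathbf P(c,m)$.

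**Runs and strategies.** Strategies are pure and may depend on the whole history. In Sections 2 and 3, histories include the moves played. Both players will turn out to have memoryless winning and ε-optimal strategies, so the winning sets and values are the same if histories record only configurations, as in [7]. We write $x$ for a player and $\bar x$ for the opponent. A strategy *wins with probability at least* $\gamma$ if it does so against every opposing strategy.

**Game objectives.** A parity objective gives each configuration one of finitely many priorities. Alice wins a run if the largest priority seen infinitely often is even, and Bob wins otherwise. We use two standard consequences of prefix independence.

**Fact 2.1.**

1. A memoryless strategy that wins with probability at least $\gamma>0$ from every configuration wins almost surely from every configuration.
2. Suppose a memoryless $\sigma$ wins almost surely everywhere in an arena $\mathcal H$ that shares some configurations and moves with $\mathcal G$. Then in $\mathcal G$, almost surely, every run with a suffix that is a $\sigma$-compatible run of $\mathcal H$, with the same priorities, is won.

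Item 1 is Lévy's 0–1 law: the conditional probability of winning stays at least $\gamma$ and converges to the indicator of winning. For item 2, condition on each of the countably many finite histories, and alter the opponent's strategy where it would leave $\mathcal H$.

**Anchors.** The following definition asks for a kind of finite attractor inside every set.

**Definition 2.2.** An *anchor* of $U\subseteq\mathit{Conf}$ is a finite set $U_0\subseteq U$, with a constant $p\in(0,1]$, such that every move hitting $U$ satisfies $\mathbf P(c,m)(U_0)\ge p$. An arena is *anchored* if every set has an anchor.

An anchor of $\mathit{Conf}$ is a finite attractor: it is almost surely visited infinitely often under all strategies.

**Subarenas and force sets.** A set $X$ is a *subarena* if each $c\in X$ has a move with $\mathit{Post}(c,m)\subseteq X$. Exactly these moves are kept. Subarenas of an anchored arena are anchored.

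Given $U$ and a player $x$, let $Z_0=U$. Let $Z_{n+1}$ consist of $Z_n$, the configurations of $x$ where some move hits $Z_n$, and the configurations of $\bar x$ where all moves hit $Z_n$. Put $\mathit{Force}_x(U)=\bigcup_n Z_n$.

**Lemma 2.3.** In an anchored arena, $Z=\mathit{Force}_x(U)$ equals $Z_N$ for some finite $N$. There are $\alpha>0$ and a memoryless strategy of $x$ that, from everywhere in $Z$, reaches $U$ within $N$ steps with probability at least $\alpha$. The complement $\mathcal G\setminus Z$ is a subarena in which $x$ keeps all its moves.

*Proof.* The anchor of $Z$ lies in some $Z_n$. Every move hitting $Z_{n+1}$ therefore hits $Z_n$, so $Z_{n+2}=Z_{n+1}$. In $Z_{i+1}\setminus Z_i$, let $x$ choose a move hitting $Z_i$. Take for $\alpha$ the product of the anchor constants of $Z_0,\dots,Z_{N-1}$. Outside $Z$, no move of $x$ hits $Z$, and $\bar x$ always has a move that does not. ∎

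## 3 Solving parity games

An *$x$-dominion* is a possibly empty set $W$, with a memoryless strategy of $x$ that, from everywhere in $W$, stays surely in $W$ and wins almost surely. An *$x$-solution* consists of an $x$-dominion $W$ and a memoryless strategy of $\bar x$ that, for some $\gamma\in(0,1]$, wins with probability at least $\gamma$ from everywhere outside $W$.

**Theorem 3.1 (Parity games on anchored arenas).** In an anchored arena with a parity objective:

1. Each player $x$ has an $x$-solution.
2. Every configuration has a value. For every $\varepsilon>0$, each player has a memoryless strategy that is ε-optimal from all configurations.

A finite attractor would not suffice, as Theorem 4.6 shows. For the memory needed in general countable arenas, see [9]. We prove item 1 first. We then derive item 2 from a notion of certificate, which will also give the approximation algorithm.

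### 3.1 Almost-sure winning

**Lemma 3.2.** Let $T$ be an $\bar x$-dominion and $Z=\mathit{Force}_{\bar x}(T)$. Every $x$-solution of $\mathcal H=\mathcal G\setminus Z$ extends to an $x$-solution of $\mathcal G$ with the same set $W$.

*Proof.* Since $\bar x$ keeps all its moves in $\mathcal H$, the set $W$ is an $x$-dominion of $\mathcal G$. Let $\bar x$ play its dominion strategy on $T$, its forcing strategy on $Z\setminus T$, and its given strategy on $\mathcal H$. From $Z$ this wins with probability at least $\alpha$.

Now start in $\mathcal H\setminus W$ and fix a strategy of $x$. Let $e$ be the probability that a move hitting $Z$ is ever played, and let $p$ be the anchor constant of $Z$. Given such a move, $\bar x$ wins with probability at least $p\alpha$. Until such a move the run is a run of $\mathcal H$, so the runs without one that $\bar x$ wins have measure at least $\gamma-e$. In total $\bar x$ wins with probability at least

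$$p\alpha e+\max(0,\gamma-e)\ \ge\ p\alpha\gamma. \qquad ∎$$

*Proof of Theorem 3.1(1).* Let $F$ be an anchor of $\mathit{Conf}$. A nonempty dominion of any subarena contains the support of a move, so it meets $F$. We prove the claim for all subarenas $\mathcal G$, by induction on the number of priorities in $\mathcal G$ plus $|F\cap\mathcal G|$. The empty arena is trivial. Otherwise let $U$ be the set of configurations of largest priority, and let $x$ be the player this priority favors.

*An $x$-solution.* Let $Z=\mathit{Force}_x(U)$. The subarena $\mathcal H=\mathcal G\setminus Z$ has fewer priorities, so it has an $\bar x$-solution, with dominion $T$.

Suppose $T\neq\emptyset$. Since $x$ keeps all its moves in $\mathcal H$, the set $T$ is an $\bar x$-dominion of $\mathcal G$. Removing $\mathit{Force}_{\bar x}(T)$ removes an element of $F$, so the induction hypothesis and Lemma 3.2 apply.

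Suppose $T=\emptyset$. By Fact 2.1(1), $x$ has a memoryless strategy that wins almost surely everywhere in $\mathcal H$. Extend it by the forcing strategy on $Z\setminus U$, and arbitrarily on $U$. After each move hitting $Z$, the set $U$ is reached within $N+1$ steps with probability bounded below. So almost every run with infinitely many such moves visits $U$ infinitely often, and is won by $x$. The other runs are eventually runs of $\mathcal H$, and Fact 2.1(2) applies. Hence all of $\mathcal G$ is an $x$-dominion.

*An $\bar x$-solution.* Let $W$ be the dominion of the $x$-solution just obtained. If $W\ne\emptyset$, remove $\mathit{Force}_x(W)$ and apply the induction hypothesis and Lemma 3.2. If $W=\emptyset$, all of $\mathcal G$ is an $\bar x$-dominion by Fact 2.1(1). ∎

### 3.2 Correctness of certificates

Let $h:\mathit{Conf}\to[-1,1]$. A move $(c,m)$ is *flat* if $h$ equals $h(c)$ throughout $\mathit{Post}(c,m)$. A set $\mathit{Up}$ of moves is *admissible* if, for some $\zeta>0$, all its moves satisfy $h(c,m)\ge h(c)+\zeta$.

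The *test arena* of $(h,\mathit{Up})$ is obtained from $\mathcal G$ as follows. Flat moves are kept. Moves in $\mathit{Up}$ are redirected to a new sink of priority 0. All other moves are deleted. Configurations with $h\le0$ receive priority 0.

**Definition 3.3.** A pair $(h,\mathit{Up})$ with $\mathit{Up}$ admissible is a *certificate* for Alice if:

- **(C1)** No move of Bob is deleted, and Alice keeps a move in each of her configurations.
- **(C2)** Alice wins almost surely from every configuration of the test arena.

The test arena is anchored, since the sink can be added to anchors. By Theorem 3.1(1), condition (C2) is witnessed by one memoryless strategy $\sigma$.

**Proposition 3.4 (Correctness).** In $\mathcal G$, the strategy $\sigma$ wins from each $c$ with probability at least $h(c)$.

*Proof.* Fix a strategy of Bob, and let $c_0c_1\dots$ be the resulting random run. Every move played is flat or in $\mathit{Up}$. So $h(c_n)$ is a bounded submartingale, and the expected number of moves in $\mathit{Up}$ is at most $2/\zeta$.

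Almost surely, then, the moves are eventually all flat and $h(c_n)$ is eventually a constant $h_\infty$. When $h_\infty>0$, a suffix of the run is a $\sigma$-compatible run of the test arena with unchanged priorities. By Fact 2.1(2), Alice wins with probability at least

$$\mathbb P(h_\infty>0)\ \ge\ \mathbb E[h_\infty]\ \ge\ h(c).\qquad ∎$$

### 3.3 Completeness of certificates

Let $v(c)=\inf_\tau\sup_\sigma\mathbb P_{\sigma,\tau}(\text{Alice wins from }c)$ be the upper value. Decomposing on the first step gives

$$v(c)=\sup_m v(c,m)\ \text{ on }\mathit{Conf}_A,\qquad v(c)=\inf_m v(c,m)\ \text{ on }\mathit{Conf}_B. \tag{1}$$

Let $F$ be an anchor of $\mathit{Conf}$ and let $V=v(F)$, a finite set. If $v$ is constant on the support of a move, that constant lies in $V$. For $t\in V$, let $K_t$ be the union of all supports of moves on which $v$ is constantly $t$. Put $K=\bigcup_{t\in V}K_t$.

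The function $v$ may take infinitely many values. Nevertheless, a move whose outcome can affect $v$ has variance bounded below.

**Lemma 3.5.** There are $\rho\in(0,1]$ and $\kappa\in(0,\rho]$ with the following properties. Distinct elements of $V$ differ by at least $\rho$. If $v$ is not constant on $\mathit{Post}(c,m)$, then its variance under $\mathbf P(c,m)$ is at least $\kappa$.

*Proof.* For $t\in V$, let $F_t$ be an anchor of $\{v\ne t\}$. Let $p$ be a common constant for $F$ and the $F_t$. Choose $\rho\in(0,1]$ so that distinct values of $v$ on the finite set $F\cup\bigcup_tF_t$ differ by at least $\rho$.

Any move gives probability at least $p/|F|$ to some $f\in F$. Put $t=v(f)$. If $v$ is not constant on the support, the move hits $\{v\ne t\}$, so it gives probability at least $p$ to $F_t$. The variance of a random variable $Y$ is $\frac12\mathbb E(Y-Y')^2$ for an independent copy $Y'$. Hence $\kappa=p^2\rho^2/|F|$ works. ∎

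Fix $\beta\in(0,\frac12]$ and define

$$\eta=\beta\kappa/6,\qquad \phi(s)=(1-\beta)s+\beta s^2,\qquad g(c)=\phi(v(c))-3\eta\cdot\mathbf 1_{c\notin K}.$$

On $[0,1]$, the slope of $\phi$ lies in $[\frac12,\frac32]$, and $s-\beta/4\le\phi(s)\le s$. Also $\eta\le\rho/2$.

Call a move *good* if $v(c,m)\ge v(c)-\eta$. By (1), all moves of Bob are good and Alice always has a good move. Call a move *steady* if $\{c\}\cup\mathit{Post}(c,m)\subseteq K_t$ for some $t$.

**Lemma 3.6.** Every good move that is not steady satisfies $g(c,m)\ge g(c)+\eta$.

*Proof.* Goodness gives $\phi(v(c,m))\ge\phi(v(c))-2\eta$. There are three cases.

- Suppose $v$ is not constant on the support. The expectation of $\phi\circ v$ is $\phi(v(c,m))$ plus $\beta$ times the variance of $v$. So $g(c,m)\ge\phi(v(c))-2\eta+\beta\kappa-3\eta\ge g(c)+\eta$.
- Suppose $v$ is constantly $t$ on the support and $c\notin K$. The support lies in $K_t$, so $g(c,m)=\phi(t)\ge\phi(v(c))-2\eta=g(c)+\eta$.
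- Suppose $v$ is constantly $t$ on the support and $c\in K_s$ with $s\ne t$. Then $t\ge s-\eta$ forces $t\ge s+\rho$. So $g(c,m)-g(c)\ge\rho/2\ge\eta$. ∎

**Proposition 3.7 (Completeness).** Let $h$ be constant on each $K_t$, with $g-\eta/4\le h\le g$. Let $\mathit{Up}$ be any admissible set containing all moves with $h(c,m)\ge h(c)+3\eta/4$. Then $(h,\mathit{Up})$ is a certificate, and $v-\beta\le h\le v$.

*Proof.* The bounds follow from $\beta/4+3\eta+\eta/4\le\beta$. Steady moves are flat. By Lemma 3.6, all other good moves are in $\mathit{Up}$. This proves (C1).

Suppose (C2) fails. By Theorem 3.1(1) and Fact 2.1(1), Bob has a nonempty dominion $T$ in the test arena, with strategy $\tau$. The sink is not in $T$. So, within $T$, no move of Alice and no move chosen by $\tau$ is in $\mathit{Up}$. Consequently Alice's good moves in $T$ and the moves of $\tau$ in $T$ are steady, and they stay in $T$.

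Take $c\in T$. Then $h(c)>0$, since otherwise all runs from $c$ in the test arena see only priority 0. Thus $t=v(c)>0$.

In $\mathcal G$, starting from $c$, let Bob follow $\tau$ as long as Alice plays good moves. During this time $v$ remains $t$, and almost every run in which this lasts forever is won by Bob. If Alice plays a move that is not good, the expectation of $v$ after it is less than $t-\eta$. Bob then switches to a strategy that holds her to $v+\eta/2$ from the configuration reached. Altogether Alice wins with probability at most $\max(0,t-\eta/2)<t$. This contradicts $v(c)=t$. ∎

*Proof of Theorem 3.1(2).* Apply Proposition 3.7 with $h=g$ and $\mathit{Up}=\{(c,m)\mid g(c,m)\ge g(c)+3\eta/4\}$. By Proposition 3.4, Alice has a memoryless strategy guaranteeing $v-\beta$ everywhere. Since $\beta$ is arbitrary, $v$ is the value. Exchanging the players gives the claim for Bob. ∎

## 4 Stochastic games on lossy channel systems

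### 4.1 Channel systems and fault models

Fix a finite message alphabet $\mathsf M$ and a number $d\ge1$ of channels. *Contents* are elements of $(\mathsf M^*)^d$, and $\mathbf 0$ denotes the empty contents. Also fix one of two perturbation relations: $w\leadsto u$ means that $u$ results from $w$ by replacing each message with at most one copy of itself (*losses only*), or with at most two (*losses and duplications*). These data form the *signature*.

With $\sqsubseteq$ the componentwise subword order, we have

$$w'\sqsupseteq w\leadsto u\sqsupseteq u'\quad\Longrightarrow\quad w'\leadsto u'. \tag{2}$$

As in [7], a channel system has finitely many locations and rules. A rule sends a message, receives a message or idles, under a *guard* that gives a regular language for each channel. Systems have no deadlocks. A configuration is a location together with contents.

A *region* is a finite union of sets $\{q\}\times L_1\times\dots\times L_d$ with regular $L_i$. Regions of contents are defined likewise. Any region can act as a guard, by using several rules. Ownership, priorities and colors are always given by regions. A *step function* takes finitely many values, each on a region.

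By Higman's lemma, upward-closed sets have finitely many minimal elements, and upward- and downward-closed sets are regions. Regions are effectively closed under Boolean operations and under $U\mapsto\{c\mid (c,m)\text{ hits }U\}$ for each rule $m$ [7, Sections 4.3–4.4].

**Definition 4.1.** A *fault model* $D$ assigns to each contents $w$ a distribution $D(w)$ with support $\{u\mid w\leadsto u\}$. A move applies a rule and then applies $D$ to the resulting contents. The model is:

- *well-behaved* if every system over the signature has a finite attractor;
- *nonvanishing* if $\inf\{D(w)(u)\mid w\leadsto u\}>0$ for every $u$, and *vanishing* otherwise;
- *approximable* if, from a region $R$ of contents and a rational $\varepsilon>0$, one can compute a rational step function that is everywhere within $\varepsilon$ of $w\mapsto D(w)(R)$.

In [7] the fault model comes with the system. We fix it in advance, as a function of the contents, so that each $D$ defines its own decision problem. Nonvanishing models are well-behaved, since each step empties the channels with probability bounded below.

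Call $D$ *oblivious* if it draws the number of copies of each message according to a joint law that depends only on the lengths of the $d$ words. Local faults [4], bursts of consecutive losses and random flushes give oblivious models.

**Proposition 4.2.** If $|\mathsf M|\ge2$, every oblivious model is vanishing.

*Proof.* For $1\le i\le n$, let $w_i$ hold $a^{i-1}ba^{n-i}$ in the first channel and nothing else. Let $u$ hold just $b$ there. Then $D(w_i)(u)$ is the probability that position $i$ gets one copy and all other positions get none. These $n$ events are disjoint and are measured by the same law, so one has probability at most $1/n$. ∎

**Example 4.3 (Crashes).** Let $\pi(u)=\prod_{i=1}^d2^{-|u_i|-1}|\mathsf M|^{-|u_i|}$. A *crash* of $w$ draws $u$ according to $\pi$. It returns $u$ if $w\leadsto u$, and $\mathbf 0$ otherwise. For any fault model $D$ and any $\theta\in(0,1)$, put

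$$D_\theta=(1-\theta)D+\theta\,\mathit{Crash}.$$

This model is nonvanishing, since $D_\theta(w)(u)\ge\theta\pi(u)$ whenever $w\leadsto u$. It is within $\theta$ of $D$ in total variation at every $w$.

Replacing $D$ by the identity gives a channel that is reliable between crashes. For rational $\theta$, this nonvanishing model is also approximable. Indeed, for a fixed draw $u$, whether the result lies in $R$ is a step function of $w$, and finitely many draws carry all but $\varepsilon$ of the mass of $\pi$.

Over a single message, with losses only, there are also oblivious nonvanishing models. For example, truncate each channel to an independent geometrically distributed capacity in $\{0,1,2,\dots\}$.

### 4.2 Nonvanishing models

**Theorem 4.4 (Decidability and approximation).** Let $D$ be nonvanishing, and consider parity games on channel systems under $D$.

1. Each player's almost-sure winning set is a computable region, with a computable memoryless winning strategy. It is also the set where that player's value is 1, and it is the same for all nonvanishing models over the signature.
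2. Both players have memoryless ε-optimal strategies for every $\varepsilon>0$.
3. If $D$ is approximable, then from a game and a rational $\varepsilon>0$ one can compute a rational step function that is everywhere within $\varepsilon$ of the value, together with memoryless ε-optimal strategies for both players.

*Proof.* We first show that the arena is anchored. Extend $\leadsto$ to configurations by keeping the location. Given $U$, the set $E=\{c\mid c\leadsto c'\text{ for some }c'\in U\}$ is upward-closed by (2). Let $b_1,\dots,b_k$ be its minimal elements, and choose $u_j\in U$ with $b_j\leadsto u_j$.

If a move hits $U$, the configuration just before the fault lies in $E$. By (2) it can be perturbed into some $u_j$. As $D$ is nonvanishing, this happens with probability at least a positive constant depending only on $u_j$. So $\{u_1,\dots,u_k\}$ is an anchor of $U$. Theorem 3.1 now applies and gives item 2.

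*Item 1.* The proof of Theorem 3.1(1) is a terminating recursion that uses only Boolean operations and force sets in subarenas. In a subarena given by a region, each rule is kept on a computable region. Hence the approximants $Z_n$ of a region are computable regions, and they stabilize by Lemma 2.3. The strategies are assembled from the same regions. The computation refers to $\leadsto$ and never to $D$. Outside the computed dominion, the player's value is at most $1-\gamma$.

*Item 3.* We first give an effective test for certificates. Let $h$ be a rational step function with values in $[-1,1]$, and let $\zeta>0$ be rational. By approximability, for each rule $m$ we can compute a rational step function $e_m$ with $|e_m(c)-h(c,m)|\le\zeta$ wherever $m$ is enabled. Let $\mathit{Up}$ consist of the moves with $e_m(c)\ge h(c)+2\zeta$. This set is admissible, and it contains every move with $h(c,m)\ge h(c)+3\zeta$.

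For each rule, the configurations where it is flat, and those where it is in $\mathit{Up}$, form computable regions. So (C1) is decidable. The test arena is realized by a channel system over the same signature, with refined guards and a sink location. So (C2) is decidable by item 1, which also yields the strategy.

Next we show that the value $v$ is a uniform limit of step functions. Let $F$ be the set of configurations with empty channels, and let $p=\inf_wD(w)(\mathbf 0)>0$. Define functions $f_n$ that all agree with $v$ on $F$. Off $F$, put $f_0=0$, and let $f_{n+1}(c)$ be the maximum (for Alice) or minimum (for Bob) of $f_n(c,m)$ over the enabled rules.

Every move enters $F$ with probability at least $p$, so (1) gives $\|f_n-v\|_\infty\le(1-p)^n$. By approximability and induction, each $f_n$ is a uniform limit of step functions. Hence so is $v$.

Now take the objects of Section 3.3 for $\beta=\varepsilon/2$, assuming $\varepsilon\le1$. Supports of moves are downward-closed by (2), so each $K_t$ is a region. Therefore $g$ is a uniform limit of step functions, and it is constant on each $K_t$.

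Choose a rational step function within $\eta/8$ of $g-\eta/8$. On each $K_t$, overwrite it with a rational constant in $[\phi(t)-\eta/4,\phi(t)]$. By Proposition 3.7, the resulting $h$ passes our test for any rational $\zeta\le\eta/4$, and $h\ge v-\varepsilon/2$. The same holds for Bob and $1-v$.

The algorithm enumerates all pairs $(h,\zeta)$ for both players and tests them. It stops when it has certificates $h_A$ and $h_B$ with $h_A+h_B\ge1-\varepsilon$ everywhere. We have just shown that this happens. By Proposition 3.4,

$$h_A\le v\le1-h_B\le h_A+\varepsilon,$$

and the two strategies are ε-optimal. ∎

**Remark 4.5 (On the approximability assumption).** In item 3, computability of the numbers $D(w)(u)$ would not suffice. Let $D$ crash with probability $\frac14$. Otherwise, let it empty the channels if the first one holds $b^ia^n$, with $i\ge1$, and Turing machine $i$ halts within $n$ steps, and let it do nothing in all other cases. This model is computable and nonvanishing. Let Alice read and write freely, then fire one rule guarded by $b^ia^*$, and win if that step empties the channels. The value is at least $\frac34$ if machine $i$ halts, and at most $\frac14$ otherwise.

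### 4.3 Vanishing models

Call the signature *rich* if $|\mathsf M|\ge2$ with losses only, or $|\mathsf M|\ge3$ with duplications.

We use lossy counter machines. These have increments, decrements and zero tests, and their counters may decrease spontaneously between instructions. Such a machine is *bounded* if only finitely many configurations are reachable from its initial state with all counters zero. Boundedness is undecidable (Mayr [11]).

**Theorem 4.6 (Lower bound).** Let $D$ be a well-behaved vanishing model over a rich signature. From a lossy counter machine $N$ one can compute a one-player channel system with guards, over that signature, with locations $\mathit{start}$ and $\mathit{goal}$, such that from $(\mathit{start},\mathbf 0)$:

1. If $N$ is bounded, every strategy satisfies $\Box\Diamond\mathit{goal}$ with probability 0.
2. If $N$ is unbounded, the supremum of the probabilities of $\Box\Diamond\mathit{goal}$ is 1. No strategy attains it, and every finite-memory strategy has probability 0.

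Thus, already for one-player Büchi games, the value-1 set is not computable and may differ from the almost-sure winning set, finite memory is insufficient, and values cannot be approximated.

*Proof.* Fix $u$ with $\inf\{D(w)(u)\mid w\leadsto u\}=0$. It is a constant of the reduction, and nothing else about $D$ is used in the construction.

Let $a,b$ be distinct messages. With duplications, let $e$ be a third message, and call contents *clean* if no channel has a factor $aa$ or $bb$. With losses only, all contents are clean and $e$ is not used. In both cases, a fault with a clean result has duplicated no $a$ and no $b$.

The system has three phases. Every location of the first two phases, and the location $\mathit{offer}$ below, has an unguarded idle rule to a location $\mathit{reset}$. At $\mathit{reset}$ the system idles while some channel is nonempty, and otherwise goes to $\mathit{start}$.

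The system leaves $\mathit{reset}$ almost surely. Indeed, staying forever would almost surely involve infinitely many visits to the finite attractor, and each such visit is followed by empty channels with probability bounded below.

*Phase 1: simulating $N$.* Counter values $n_1,\dots,n_k$ are stored in the first channel as $a^{n_1}b\cdots a^{n_k}b$. With duplications, each write of $a$ or $b$ is preceded by a write of $e$, and an $e$ at the head may be discarded. We ignore this padding in the description.

From $\mathit{start}$ the system writes $b^k$. It then simulates instructions of $N$, each by one rotation of the channel. For $i=1,\dots,k$, it moves $a$'s from head to tail until it reads a $b$, which it writes back. In the block of the counter concerned:

- an increment first writes an extra $a$;
- a decrement first reads an $a$ without writing it back;
- a zero test must read the $b$ without moving any $a$.

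Between rotations, the system may pass to Phase 2.

The current location determines how many $b$'s the channel should hold. Every rule of this phase, except those to $\mathit{reset}$, is guarded by cleanliness and by this number. So, as long as the simulation continues, faults have only removed $a$'s, up to padding. Losing an $a$ not yet moved in the current rotation is a loss before the simulated instruction. Losing an $a$ already written is a loss after it.

Hence Phase 2 can be entered only with counter values reachable in $N$. Conversely, all reachable values can be obtained with positive probability, since deleting only $a$'s from padded contents keeps them clean.

*Phase 2: choosing contents.* Let $z=az'$ list each message exactly once. Under the guard that the contents are clean, the player may repeatedly:

- read any message;
- write any message other than $a$;
- move an $a$ from the head of the first channel to the tail of any channel, using two rules.

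An idle rule, guarded by all channels being in $z^*$, leads to $\mathit{offer}$.

Before that rule is fired, the number of $a$'s never increases, counting one that is being moved. So if the counter sums of $N$ are at most $B$, the contents at $\mathit{offer}$ have total length at most $2|\mathsf M|B$.

If $N$ is unbounded, *every* contents $w$ can be reached at $\mathit{offer}$ with positive probability. To see this, choose $n$ with $w\sqsubseteq(z^n,\dots,z^n)$, and enter Phase 2 with at least $dn$ copies of $a$. Read through the old contents, moving $n$ copies of $a$ to each channel, writing $z'$ after each, and discarding everything else. If no fault occurs, the contents stay clean and become $(z^n,\dots,z^n)$. The fault on entering $\mathit{offer}$ can then produce $w$.

*Phase 3: testing.* At $\mathit{offer}$, an idle rule guarded by the upward-closed set $\{w\mid w\leadsto u\}$ leads to a location $\mathit{test}$. From there the system must go to a sink $\mathit{dead}$ if the contents equal $u$, and to $\mathit{goal}$ otherwise. From $\mathit{goal}$ it goes to $\mathit{reset}$. A test launched with contents $w$ is therefore fatal with probability $D(w)(u)>0$.

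*The bounded case.* Only finitely many contents occur at $\mathit{offer}$. So each test is fatal with probability bounded below, and infinitely many tests are survived with probability 0.

*The unbounded case.* Given $\varepsilon>0$, choose $w_n\leadsto u$ with $D(w_n)(u)\le\varepsilon2^{-n}$ for $n\ge1$. Before the $n$-th test, the player tries to follow a fixed finite path from $(\mathit{start},\mathbf 0)$ to $(\mathit{offer},w_n)$, resetting after any deviation. Each attempt succeeds with the same positive probability, so some attempt succeeds almost surely. All tests are then survived with probability at least $1-\varepsilon$.

No strategy wins almost surely, since reaching $\mathit{goal}$ requires a test. Finally, fix a finite-memory strategy. Consider the memory states from which, at $(\mathit{start},\mathbf 0)$, it reaches $\mathit{goal}$ with positive probability. From each of these finitely many states it also reaches $\mathit{dead}$ with positive probability. A run that visits $\mathit{goal}$ infinitely often passes infinitely often through $(\mathit{start},\mathbf 0)$ in such a state and never dies. These runs have measure 0. ∎

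### 4.4 The dichotomy

Fix an ω-regular language $L$ over a finite set of colors. The *almost-sure problem for $(D,L)$* takes a channel system with guards, a regular partition between the players, a regular coloring and a configuration. It asks whether Alice can ensure that the color sequence is in $L$ with probability 1.

**Theorem 4.7 (Dichotomy).** Let $D$ be a well-behaved fault model over a rich signature. The almost-sure problem for $(D,L)$ is decidable if and only if $L$ is recognized by a deterministic Büchi automaton or $D$ is nonvanishing. In all other cases it is undecidable even when Bob owns every configuration and colors depend only on locations.

*Proof.* A deterministic automaton for $L$ can be run in the control of the system, reading the current color through guards. This changes neither the signature nor the fault model.

If the automaton is a Büchi automaton, we apply [7, Theorem 4.5]. It states that under a well-behaved model, the almost-sure winning set of a generalized Büchi game with regular partition and regular goals is a computable region. If $D$ is nonvanishing, we take a deterministic parity automaton and apply Theorem 4.4(1).

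Suppose neither condition holds, and take a deterministic Muller automaton for $L$. Landweber's theorem [10] says that $L$ is recognized by a deterministic Büchi automaton if and only if every reachable loop containing an accepting loop is accepting. Here a loop is the set of states visited by a nonempty cycle.

So some reachable accepting loop lies inside a rejecting one. Let $y_0$ lead to a state of the smaller loop. Let $y_1$ and $y_2$ label cycles at that state that visit exactly the smaller and the larger loop, respectively. A word $y_0y_{i_1}y_{i_2}\cdots$ with $i_j\in\{1,2\}$ is in $L$ exactly when finitely many $i_j$ equal 2.

Give all configurations of the system of Theorem 4.6 to Bob. Add to its control a component that emits one color per step: first $y_0$, then a sequence of blocks. The next block is $y_2$ if $\mathit{goal}$ was visited since the previous block began, and $y_1$ otherwise. The color sequence is in $L$ exactly when $\mathit{goal}$ is visited finitely often. So Alice wins almost surely if and only if $N$ is bounded. ∎

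Proposition 4.2 and Example 4.3 now give the following.

**Corollary 4.8.** Over a rich signature, almost-sure co-Büchi games on channel systems with guards are undecidable under every well-behaved oblivious model. Every fault model is arbitrarily close, uniformly in total variation, to one under which all almost-sure ω-regular games are decidable.

## 5 Concluding remarks

For channel systems with guards over a rich signature, the limit of the decidability theorem of [7] is now exact. Deterministic Büchi objectives are the only ω-regular objectives that are decidable under all well-behaved models. Any other one is decidable precisely under the nonvanishing models. Those models also give memoryless ε-optimal strategies for parity objectives and, when they are approximable, approximable values.

The positive results hold over every signature and apply in particular to systems without guards. The lower bound does use guards, to isolate the single outcome whose probability vanishes. Without guards some vanishing outcomes may be unobservable, and we leave the exact boundary for that setting open. We have also not bounded the running time of the approximation algorithm.

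## References

[1] P. A. Abdulla, N. Ben Henda, R. Mayr. Decisive Markov chains. *Logical Methods in Computer Science* 3(4), 2007.

[2] P. A. Abdulla, N. Ben Henda, L. de Alfaro, R. Mayr, S. Sandberg. Stochastic games with lossy channels. *FoSSaCS*, 2008.

[3] P. A. Abdulla, L. Clemente, R. Mayr, S. Sandberg. Stochastic parity games on lossy channel systems. *Logical Methods in Computer Science* 10(4:21), 2014.

[4] P. A. Abdulla, N. Bertrand, A. Rabinovich, Ph. Schnoebelen. Verification of probabilistic systems with faulty communication. *Information and Computation* 202(2), 2005.

[5] C. Baier, N. Bertrand, Ph. Schnoebelen. Verifying nondeterministic probabilistic channel systems against ω-regular linear-time properties. *ACM Transactions on Computational Logic* 9(1), 2007. Theorem numbering as in arXiv:cs/0511023.

[6] N. Bertrand, P. Bouyer, T. Brihaye, P. Fournier, P. Vandenhove. Decisiveness for countable MDPs and insights for NPLCSs and POMDPs. arXiv:2008.10426.

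[7] N. Bertrand, Ph. Schnoebelen. Solving stochastic Büchi games on infinite arenas with a finite attractor. *QAPL*, 2013. arXiv:1207.4577.

[8] K. Chatterjee, M. Jurdziński, T. A. Henzinger. Quantitative stochastic parity games. *SODA*, 2004.

[9] S. Kiefer, R. Mayr, M. Shirmohammadi, D. Wojtczak. Parity objectives in countable MDPs. *LICS*, 2017.

[10] L. H. Landweber. Decision problems for ω-automata. *Mathematical Systems Theory* 3, 1969.

[11] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.

[12] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
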